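# Efficient estimation of a variable importance measure when only one black-box learner converges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doubly robust estimators are asymptotically normal when the errors of two preliminary learners have a product $o(n^{-1/2})$. This product rate cannot be improved if only the fitted functions are used. We show that it is not the statistical limit when the learners can be run again. Given arbitrary learning algorithms, we construct an estimator of the non-parametric variable importance measure of a continuous exposure. It is asymptotically linear and efficient as soon as *either* the outcome regression *or* the exposure mechanism is learned slightly faster than $n^{-1/4}$, on data that one can simulate. Nothing is asked of the other learner, and no function class, smoothness or stability is assumed. Below this threshold, the same estimator attains the optimal rate, which we determine. That rate beats the product rate whenever the two learning rates differ. The procedure calls the learners a super-polynomial number of times, and we prove that this is unavoidable. The construction also applies to average treatment effects and to the expected conditional covariance.

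## 1 Introduction

Each of $n$ independent units yields $O=(W,X,Y)$, made of covariates, an exposure and a response. The exposure equals the reference level $0$ with positive probability and may otherwise vary continuously. Its importance for $Y$, adjusted for $W$, is measured by

$$\Psi(P)=\frac{E_P\{X\,(Y-E_P(Y\mid X=0,W))\}}{E_P\{X^2\}}.\tag{1}$$

Chambaz, Neuvial and van der Laan [6] introduced this parameter to quantify the influence of DNA copy number on gene expression. For a binary exposure, it is the usual identifying formula for the average treatment effect on the treated. Its estimation involves the outcome regression at the reference level and the exposure mechanism. Both are typically fitted by algorithms such as the super-learner [18], about which one knows at best how fast they converge.

The targeted minimum loss estimator (TMLE) of [6] is consistent if either of the two is fitted consistently. It is shown to be asymptotically normal when both are, with errors whose product is $o_P(n^{-1/2})$. If one learner fails, the error of the other enters at first order, and [6, Section 4.2] leaves this contribution undetermined for super-learning. Later work restores asymptotic linearity under additional structural conditions [17, 3, 16, 4]. Lower bounds [2, 12] show that the product rate is optimal if one knows only the accuracy of the fitted functions. They are often read as ruling out doubly robust inference with black boxes.

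A learner, however, can be run on other data. We show that this changes the answer. Let the two learners converge at rates $N^{-\rho}$ and $N^{-\rho'}$ in the sample size $N$, with $\rho\ge\rho'\ge0$, in the sense of Section 2.2. Neither the exponents nor the identity of the faster learner need be known.

- The condition $\rho+\rho'>1/2$ for efficient estimation can be replaced by $\rho>1/4$ (Theorem 1).
- If $\rho<1/4$, the same estimator converges at rate $n^{-\kappa}$ (Theorem 2), where

$$\kappa=\rho+\rho'+\frac{2\rho(\rho-\rho')}{1-2\rho}.\tag{2}$$

- Neither the threshold $1/4$ nor the exponent $\kappa$ can be improved. The product rate becomes a barrier again if the learners can be called only polynomially many times, or if their rates hold only under the unknown law of $W$ (Theorem 3).

These results concern what is statistically possible. The estimator is explicit, but it is not a practical algorithm.

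Section 2 describes the parameter and the learners. Section 3 presents the procedure, Section 4 its convergence, and Section 5 the lower bounds. Section 6 treats super-learning, other parameters and related works. The appendix contains the proofs.

Throughout, $W$ lies in a Borel set $\mathcal W\subset\mathbb R^d$ and $Z=\mathbf 1\{X=0\}$. The model $\mathcal M$ consists of the laws with $|X|,|Y|\le1$, $E\{X^2\}>0$ and $E(Z\mid W)\ge c$, for a known $c\in(0,1/2]$. We observe $O_1,\dots,O_n$ drawn from $P_0\in\mathcal M$, with $n\ge2$. The empirical measure is $P_n$ and the law of $W$ is $Q_0$. We set $B=1/c$ and $m=\lceil\log_2n\rceil$. A function $f$ on $\mathcal W$ is identified with the vector $(f(W_t))_{t\le n}$, and $\|f\|_n^2=n^{-1}\sum_tf_t^2$. KL is the Kullback–Leibler divergence, and $\lesssim$ hides a constant depending on $c$ only.

## 2 The parameter and its learners

### 2.1 The efficient influence curve

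Under $P_0$, let $\psi_0=\Psi(P_0)$, $\sigma^2=E\{X^2\}$ and

$$a(W)=E(Y\mid Z=1,W),\quad \mu(W)=E(X\mid W),\quad g(W)=E(Z\mid W),\quad b=\mu/g.$$

We fix versions with $|a|,|\mu|\le1$ and $c\le g\le1$ everywhere. The two components in [6, Proposition 1] add up to the efficient influence curve

$$D^\star(O)=\sigma^{-2}\big\{(X-Zb(W))(Y-a(W))-X^2\psi_0\big\}.\tag{3}$$

Replacing $(a,b)$ by $(a',b')$ changes the mean of the term in braces by $E\{g\,(a-a')(b-b')\}$. We therefore use the inner product

$$\langle f,f'\rangle=n^{-1}\sum_{t=1}^ng(W_t)f_tf'_t,\qquad\text{so that}\quad c\|f\|_n^2\le\langle f,f\rangle\le\|f\|_n^2 .$$

### 2.2 Learners and their risks

A *learner* $L$ is any measurable rule that maps a finite list of labelled points $(w_i,y_i)$ to a function from $\mathcal W$ to $[-1,1]$. We are given three of them, $L^a$, $L^\mu$ and $L^g$, possibly identical.

For a law $\nu$ on $\mathcal W$ and $f:\mathcal W\to[-1,1]$, let $P_{\nu,f}$ be the law of $(w,y)$, where $w\sim\nu$ and $y\in\{-2,2\}$ has conditional mean $f(w)$. Bounding KL by the chi-square divergence gives

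$$\mathrm{KL}(P_{\nu,f}\,\|\,P_{\nu,f'})\le\tfrac13\|f-f'\|^2_{L^2(\nu)}.\tag{4}$$

Theorems 1 and 2 use the labels only through (4). Gaussian labels would serve as well, with another constant.

We choose a *simulation design* $\nu_n$ in one of two ways.

- **Empirical design:** $\nu_n$ is the empirical law of $W_1,\dots,W_n$.
- **Reference design:** $\nu_n=\nu$ is a known law such that $dQ_0/d\nu$ is bounded.

Given $W_1,\dots,W_n$, let $F_j^f$ be the output of $L$ on $2^j$ independent draws from $P_{\nu_n,f}$. The *risk* of $L$ at $f$ is

$$r_j(L,f)=\sup_n\ \max\Big\{E\|F^f_j-f\|^2_{L^2(\nu_n)},\ E\|F_j^f-f\|_n^2\Big\}.$$

With the empirical design, any bound on the mean squared error of $L$ at $f$ that holds for all designs is a bound on $r_j$. With a reference design, a bound under $\nu$ alone suffices, up to a constant factor. In both cases the bound concerns the single function $f$, and no uniformity over a class is involved. We write

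$$r_j^a=r_j(L^a,a),\qquad r_j^b=r_j(L^\mu,\mu)+r_j(L^g,g).$$

## 3 Overview of the procedure

The procedure first converts the learners into a distribution on functions. It then uses this distribution to choose, for each unit $t$, values $\hat a_t$ and $\hat b_t$ that stand for $a(W_t)$ and $b(W_t)$.

### 3.1 Initial distribution

We train a learner $L$ on its own output, doubling the sample size each time. Set $F_{-1}=0$ and, for $j\ge0$,

$$F_j=L\big(2^j\text{ independent draws from }P_{\nu_n,F_{j-1}}\big).$$

This Markov chain sees no exposure and no response. Its law is nevertheless informative about every function that $L$ can learn.

**Lemma 1.** *Let $\mathcal L(\cdot)$ denote the law in $\mathbb R^n$ given $W_1,\dots,W_n$. For every $f:\mathcal W\to[-1,1]$ and $j\ge0$,*

$$E\,\mathrm{KL}\big(\mathcal L(F_j^f)\,\|\,\mathcal L(F_j)\big)\le1+\sum_{i<j}2^i\,r_i(L,f).$$

If $L$ learns $f$ at rate $N^{-\rho}$ with $0<\rho<1/2$, then steering the chain to within $\delta$ of $f$ costs a divergence of order $\delta^{-(1/\rho-2)}$. The square root of this cost is integrable at $\delta=0$ exactly when $\rho>1/4$. Thus a rate faster than $N^{-1/4}$ supplies its own entropy integral, at the function being learned.

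Let $\pi_j^a$ be the law of $F_j$ for the learner $L^a$. Let $\pi^b_j$ be the law of $F_j'/\max(F_j'',c)$, where $F'$ and $F''$ are independent chains built from $L^\mu$ and $L^g$.

Let $\phi_1,\phi_2,\dots$ enumerate the step functions on finitely many dyadic cubes with rational values in $[-B,B]$, and set $\pi^0=\sum_i2^{-i}\delta_{\phi_i}$. This component ensures consistency, at no particular rate, when a learner fails.

Finally, add to $[-B,B]^n$ two formal points $\mathsf a$ and $\mathsf b$. By convention, their $t$th coordinates are the values $\hat a_t$ and $\hat b_t$ chosen below. The *initial distribution* $\pi$ is the uniform mixture of the $2m+5$ laws

$$\pi^a_j,\ \pi^b_j\ \ (m\le j\le2m),\qquad\pi^0,\qquad\delta_{\mathsf a},\qquad\delta_{\mathsf b}.$$

The learners are thus run on simulated samples of size up to $4n^2$.

### 3.2 A sequential updating procedure

The pair $(\hat a_t,\hat b_t)\in[-B,B]^2$ is chosen before $(X_t,Y_t)$ is looked at. The resulting residuals are

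$$e^1_t=Z_t(Y_t-\hat a_t),\qquad e_t^2=X_t-Z_t\hat b_t,$$

and both are bounded by $2B$.

A *fluctuation* is a quadruple $\omega=(k,\varepsilon,f,f')$. Under the law $\Pi$ its entries are independent: $k$ is uniform on $\{1,2\}$, $f$ and $f'$ follow $\pi$, and $\varepsilon$ is uniform on

$$\mathcal E=\{\pm\varepsilon_02^{i/2}:0\le i\le m\},\qquad\varepsilon_0=c^2/16.$$

Set $\Lambda_0=1$ and

$$\Lambda_t(\omega)=\Lambda_{t-1}(\omega)\Big(1+\tanh\{\varepsilon(f_t-f'_t)\}\frac{e_t^k}{2B}\Big).\tag{5}$$

At step $t$, for a trial value $p\in[-B,B]^2$ of $(\hat a_t,\hat b_t)$, define $S_t(p)\in\mathbb R^2$ by

$$S_t^k(p)=\int\mathbf 1\{k(\omega)=k\}\,\Lambda_{t-1}(\omega)\tanh\{\varepsilon(f_t-f_t')\}\,\Pi(d\omega),\qquad k=1,2.$$

It depends on $p$ through the formal points. We take for $(\hat a_t,\hat b_t)$ the lexicographically smallest $p$ such that

$$S_t(p)\cdot(q-p)\le0\quad\text{for all }q\in[-B,B]^2.\tag{6}$$

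The estimator and its variance estimator are

$$\psi_n=\frac{\sum_t(X_t-Z_t\hat b_t)(Y_t-\hat a_t)}{\sum_tX_t^2},\qquad 
s_n^2=\frac{n^{-1}\sum_t\{(X_t-Z_t\hat b_t)(Y_t-\hat a_t)-X_t^2\psi_n\}^2}{(P_nX^2)^2},$$

both set to $0$ if $P_nX^2=0$.

Write $u=a-\hat a$ and $v=b-\hat b$ for the vectors of errors. The next lemma shows that both are nearly orthogonal to every direction that $\pi$ describes cheaply. For a law $\tau$ on $[-B,B]^n\cup\{\mathsf a,\mathsf b\}$, let $\bar\tau$ be its mean vector.

**Lemma 2.** *The procedure is well defined. There is a random variable $\Xi\ge0$ with $E\,\Xi\lesssim m$ such that, simultaneously for $w\in\{u,v\}$, all positive $\varepsilon\in\mathcal E$ and all laws $\tau,\tau'$,*

$$|\langle w,\bar\tau-\bar\tau'\rangle|\le2B\varepsilon\iint\|f-f'\|_n^2\,\tau(df)\tau'(df')+\frac{4B}{n\varepsilon}\big\{\Xi+\mathrm{KL}(\tau\|\pi)+\mathrm{KL}(\tau'\|\pi)\big\}.\tag{7}$$

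**Comparison with the TMLE.** The factors in (5) have the linear form of the fluctuation used in [6, equation (8)]. The TMLE fits such a fluctuation after seeing the data. Condition (6) acts beforehand, so that the average of all the products (5) cannot grow in expectation. Like the TMLE, $\psi_n$ solves an efficient influence curve equation, but it is not a substitution estimator.

## 4 Convergence and asymptotics

### 4.1 A finite-sample bound

Define the averaged risks

$$R_j^a=2^{-j}\Big(j+1+\sum_{i\le j}2^ir_i^a\Big),$$

and $R_j^b$ likewise. They are bounded and satisfy $r_j\le R_j$ and $R_{j-1}\le2R_j$.

**Proposition 1.** *For all learners and all $P_0\in\mathcal M$, we have $E\|u\|_n^2\lesssim R^a_m$ and $E\|v\|_n^2\lesssim R^b_m$. Both expectations tend to $0$, even if the risks do not. Moreover, for every integer $J\in[m,2m]$,*

$$E|\langle u,v\rangle|\lesssim\sum_{j=m}^J2^{(j-m)/2}R^a_j+\big(R^a_J\,R^b_m\big)^{1/2},\tag{8}$$

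*and the same holds with $a$ and $b$ exchanged.*

For $J=m$, applied to the faster learner, (8) is the familiar product bound. A larger $J$ replaces that learner's risk at the actual sample size by its risk at sample size $2^J$, at the price of the sum. The procedure does not depend on $J$, so it benefits from the best choice.

### 4.2 Asymptotic normality

**Theorem 1** (doubly robust efficiency). *Let the learners be arbitrary and let $P_0\in\mathcal M$. If*

$$\sum_j2^{j/2}r_j^a<\infty\qquad\textit{or}\qquad\sum_j2^{j/2}r^b_j<\infty,\tag{9}$$

*then $\psi_n-\psi_0=P_nD^\star+o_P(n^{-1/2})$ and $s_n^2\to\mathrm{Var}_{P_0}D^\star$ in probability. Hence $\psi_n$ is efficient. If this variance is positive, Wald intervals based on $\psi_n$ and $s_n$ have their nominal asymptotic coverage.*

A root mean squared error $O(N^{-1/4}/\log N)$ on one side implies (9). The learners on the other side may converge to wrong limits or not at all, and the corresponding features may be merely measurable.

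There is no conflict with the lower bounds of [2, 12]. There, the truth varies with $n$ in a ball around the fitted function. Here, one function is learned at all sample sizes, including sizes larger than $n$. The bound (8) is uniform over the laws with given risks. The normal approximation is asserted for each fixed $P_0$, as in [6].

### 4.3 Slower learners

We say that the learners *have exponents* $(\rho,\rho')$, with $\rho\ge\rho'\ge0$, if one of the sequences $r^a_j,r_j^b$ is $O(2^{-2\rho j})$ and the other is $O(2^{-2\rho'j})$. The value $\rho'=0$ imposes nothing on the second sequence.

**Theorem 2** (rate of convergence). *If the learners have exponents $(\rho,\rho')$ with $\rho<1/4$, then $\psi_n-\psi_0=O_P(n^{-\kappa})$, with $\kappa$ given by (2).*

| Rates of the learners | Product rate | Rate of $\psi_n$ |
|---|---|---|
| $N^{-0.26}$ and no convergence | $n^{-0.26}$ | $n^{-1/2}$, efficient |
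| $N^{-1/5}$ and no convergence | $n^{-1/5}$ | $n^{-1/3}$ |
| $N^{-1/5}$ and $N^{-1/10}$ | $n^{-3/10}$ | $n^{-11/30}$ |

## 5 Limits of what can be achieved with black boxes

A procedure *makes at most $K_n$ calls* if it accesses the learners only by submitting at most $K_n$ data sets of its choice, adaptively, and receiving the fitted functions. An estimator $T_n$ *misses the rate $n^{-\gamma}$ at $P_0$* if

$$\limsup_{n\to\infty}P_0\big(|T_n-\Psi(P_0)|\ge6n^{-\gamma}\big)\ge1/2 .$$

**Theorem 3** (lower bounds). *Let $\mathcal W=[0,1]$ and $0<\rho'\le\rho<1/2$. Each statement holds whichever side is designated as the faster one.*

*(i) Let $\rho\le1/4$. There are learners such that every estimator misses the rate $n^{-\kappa}$ at some $P_0\in\mathcal M$ with $Q_0$ uniform, at which the learners have exponents $(\rho,\rho')$ for both kinds of simulation design.*

*(ii) For every procedure making at most $\exp(n^{1-2\rho})$ calls, there are learners and a law $P_0\in\mathcal M$ with $Q_0$ uniform such that the learners have exponents $(\rho,\rho')$ for the reference design $Q_0$, and the procedure misses the rate $n^{-(\rho+\rho')}$ at $P_0$.*

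*(iii) There are learners such that every estimator misses the rate $n^{-(\rho+\rho')}$ at some $P_0\in\mathcal M$, at which the learners have exponents $(\rho,\rho')$ when their risks are computed under the true, unknown $Q_0$.*

Part (i) matches Theorem 2. By continuity of (2), the exponent is also optimal for $\rho'=0$. The laws in the proof satisfy $\mathrm{Var}_{P_0}D^\star<1$, so efficiency can already fail at $\rho=1/4$.

Part (ii) shows that, for general black boxes, the product rate is a computational barrier. Section A.3 shows that $\exp\{O(n\log n)\}$ calls suffice for Theorems 1 and 2.

Part (iii) shows that the rates must hold under a design that one can simulate. This is a stronger requirement than a rate under $P_0$ alone, and it cannot be dropped.

## 6 Application

### 6.1 Super-learning

Suppose that $L$ trains a library of at most polynomially many learners on half of its input and selects one by least squares on the other half. By the oracle inequality for hold-out selection with bounded labels [10, Theorem 7.1], its mean squared error under any design is at most twice that of the best candidate, plus $O(\log N/N)$.

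The extra term is summable in the sense of (9). Theorem 1 therefore applies as soon as one member of the library is fast enough for $a$, or one is fast enough for $\mu$ and one for $g$. This is the situation left open in [6], and no analysis of the individual algorithms is needed.

### 6.2 Other parameters

The proofs of Lemma 2, Proposition 1 and decomposition (13) below never use that the binary variable $Z$ equals $\mathbf 1\{X=0\}$. For any binary $Z$ with $g\ge c$, the estimator

$$n^{-1}\sum_t\{X_t\hat a_t+Z_t\hat b_t(Y_t-\hat a_t)\}$$

of $\Gamma=E\{\mu(W)a(W)\}$ therefore has the rate of Theorem 2. Under (9), it is asymptotically linear with influence curve $Xa+Zb(Y-a)-\Gamma$.

With $X\equiv1$ and $Z$ a treatment indicator, $\Gamma$ is a treatment-specific mean. Applying this to both arms gives the average treatment effect. With $Z\equiv1$, $E\{XY\}-\Gamma$ is the expected conditional covariance.

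### 6.3 Related works

Asymptotic linearity with one inconsistent learner was obtained by additional targeting in [17, 3] and by calibration in [16]. These results need conditions on certain regressions on the fitted and true features. Bonvini et al. [4] study such conditions in a minimax framework and show that the accuracy of the fits does not suffice. Theorem 1 needs none of them, but it uses the learners themselves.

Other improvements on the product rate start from a specified function class. Higher-order influence functions [15] exploit smoothness. Hirshberg and Wager [11] obtain efficiency when the outcome regression lies in a given Donsker class, with no smoothness of the weights, and theirs is the closest precedent for the conclusion of Theorem 1. Gu et al. [9] separate the approximation and stochastic errors of a given hypothesis class. Here no class is given, and the learners need not minimize any criterion.

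Several of our tools are borrowed:

- Lemma 1 rests on the link between cumulative risk and coding redundancy [20].
- Training a learner on its own output appears in iterated learning [8] and predictive resampling [7].
- Condition (6) is defensive forecasting [19], and sequential one-step estimators appear in [13].
- The proof of (8) is a PAC-Bayesian chaining argument in the spirit of [1].
- Lower bounds at a fixed law through multiscale priors go back to [14].

## A Appendix

### A.1 Miscellanea

Let $\mathcal F_t$ be generated by $W_1,\dots,W_n$ and $(X_i,Y_i)_{i\le t}$. We use three standard facts.

**(a)** For $|x|\le1$ and $\lambda\in\mathbb R$, convexity gives $e^{\lambda x}\le\cosh\lambda+x\sinh\lambda$. Hence $1+x\tanh\lambda\ge e^{\lambda x-\lambda^2/2}$.

**(b)** For a bounded function $\varphi$ and laws $\Pi',\Pi$, the Donsker–Varadhan inequality reads

$$\int\varphi\,d\Pi'\le\log\int e^\varphi d\Pi+\mathrm{KL}(\Pi'\|\Pi).$$

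**(c)** Let $p$ be a probability on a countable set of functions with values in $[-1,1]$. The progressive mixture learner [5] satisfies, for all $\nu$ and $f$, on $N$ draws from $P_{\nu,f}$,

$$E\|L-f\|^2_{L^2(\nu)}\le\inf_{f'}\Big\{\|f'-f\|_\infty^2+\frac{18\log(1/p(f'))}{N+1}\Big\}.$$

This learner averages over $i=0,\dots,N$ the mean of $f'$ under weights proportional to $p(f')\exp\{-\sum_{k\le i}(y_k-f'(w_k))^2/18\}$. The bound follows from the concavity of $x\mapsto e^{-x^2/18}$ on $[-3,3]$, telescoping, and Jensen's inequality.

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Condition on the covariates and compare two laws for the data sets used at stages $0,\dots,j$. Under the first, they are independent samples from $P_{\nu_n,f}$. Under the second, they are generated by the chain. Set $F^f_{-1}=0$. By the chain rule and (4), the divergence of the first law from the second is at most

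$$\frac13\sum_{i=0}^j2^i\,E\big(\|F^f_{i-1}-f\|^2_{L^2(\nu_n)}\mid\mathcal F_0\big).$$

The expectation of this quantity is at most $\frac13\{1+2\sum_{i<j}2^ir_i(L,f)\}$. Under both laws, the output at stage $j$ is the same function of the last data set. The data processing inequality concludes. ∎

*Proof of Lemma 2.* Since $0<\Lambda_{t-1}\le2^{t-1}$, the map $S_t$ is continuous by dominated convergence. The solutions of (6) are the fixed points of the map sending $p$ to the projection of $p+S_t(p)$ onto $[-B,B]^2$. By Brouwer's theorem they form a non-empty compact set. As $S_t(p)$ is $\mathcal F_{t-1}$-measurable and continuous in $p$, the lexicographic minimum of this set is $\mathcal F_{t-1}$-measurable.

Put $w^1=u$ and $w^2=v$. Then $E(e^k_t\mid\mathcal F_{t-1})=g(W_t)w^k_t$. Apply (6) with $q=(a(W_t),b(W_t))$ to get

$$E\Big(\int(\Lambda_t-\Lambda_{t-1})\,d\Pi\ \Big|\ \mathcal F_{t-1}\Big)=\frac{g(W_t)}{2B}\,S_t(\hat a_t,\hat b_t)\cdot(u_t,v_t)\le0 .$$

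Hence $E\int\Lambda_n\,d\Pi\le1$.

Fix $\omega$. Let $d_t=f_t-f'_t$, which is $\mathcal F_{t-1}$-measurable. Let $x_t=e_t^k/(2B)\in[-1,1]$ and $\bar x_t=E(x_t\mid\mathcal F_{t-1})$. By Hoeffding's lemma,

$$\Lambda'_n(\omega)=\exp\Big\{\varepsilon\sum_td_t(\bar x_t-x_t)-\frac{\varepsilon^2}2\sum_td_t^2\Big\}$$

has conditional expectation at most $1$ given $\mathcal F_0$. Since $\Pi$ is $\mathcal F_0$-measurable, $E\int\Lambda_n'\,d\Pi\le1$. Define

$$\varphi(\omega)=\frac{n\varepsilon}{4B}\langle w^k,f-f'\rangle-\frac{n\varepsilon^2}{2}\|f-f'\|_n^2 .$$

By (a), $e^{\varphi}\le(\Lambda_n\Lambda_n')^{1/2}\le(\Lambda_n+\Lambda'_n)/2$. So $M=\int e^\varphi d\Pi$ satisfies $EM\le1$.

Set $\Xi=\log(1+M)+\log(4m+4)$, so that $E\,\Xi\lesssim m$. Apply (b) with $\Pi'=\delta_k\otimes\delta_{\pm\varepsilon}\otimes\tau\otimes\tau'$, whose divergence from $\Pi$ equals

$$\log(4m+4)+\mathrm{KL}(\tau\|\pi)+\mathrm{KL}(\tau'\|\pi).$$

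Multiplying by $4B/(n\varepsilon)$ and using both signs yields (7). ∎

### A.3 Proof of Proposition 1

*Step 1: approximating laws.* For $m\le j\le2m$, let $\tau_j=\mathcal L(F_j^a)$ for the learner $L^a$. Since $\pi\ge\pi_j^a/(2m+5)$ and $2^jR^a_j\ge m$, Lemma 1 gives

$$E\int\|f-a\|_n^2\,\tau_j(df)\lesssim R_j^a,\qquad E\{\Xi+\mathrm{KL}(\tau_j\|\pi)\}\lesssim2^jR_j^a.\tag{10}$$

For $b$, take instead the law of $F_j^\mu/\max(F_j^g,c)$, with independent outputs of $L^\mu$ and $L^g$. Divergences add over the two chains, and

$$\big|F_j^\mu/\max(F_j^g,c)-b\big|\le B|F_j^\mu-\mu|+B^2|F_j^g-g| .$$

So (10) holds for $b$ too. The remaining steps are symmetric in $a$ and $b$, and we write them for $a$.

*Step 2: the size of $u$.* For any law $\tau$, let $\Delta=\int\|f-a\|_n^2\,\tau(df)$. On the one hand,

$$\langle u,\bar\tau-\hat a\rangle=\langle u,u\rangle+\langle u,\bar\tau-a\rangle\ge\frac c2\|u\|_n^2-\frac\Delta2 .$$

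On the other hand, apply (7) with $w=u$, $\tau'=\delta_{\mathsf a}$ and $\varepsilon=\varepsilon_0$. Its first term is at most $\frac c4(\|u\|_n^2+\Delta)$, and $\mathrm{KL}(\delta_{\mathsf a}\|\pi)=\log(2m+5)$. Therefore

$$\|u\|_n^2\lesssim\Delta+\{m+\Xi+\mathrm{KL}(\tau\|\pi)\}/n.\tag{11}$$

With $\tau=\tau_m$ and $2^m\le2n$, this gives $E\|u\|_n^2\lesssim R^a_m$. With $\tau=\delta_{\phi_i}$, it gives

$$E\|u\|_n^2\lesssim\|\phi_i-a\|^2_{L^2(Q_0)}+(m+i)/n.$$

The $\phi_i$ are dense in $L^2(Q_0)$ among the functions bounded by $B$, so $E\|u\|_n^2\to0$.

*Step 3: chaining.* Write

$$u=(\bar\tau_m-\hat a)+\sum_{j=m+1}^J(\bar\tau_j-\bar\tau_{j-1})+(a-\bar\tau_J).\tag{12}$$

For the first term, apply (7) with $w=v$, $(\tau,\tau')=(\tau_m,\delta_{\mathsf a})$ and $\varepsilon=\varepsilon_0$. By (10) and Step 2,

$$E|\langle v,\bar\tau_m-\hat a\rangle|\lesssim R^a_m.$$

For the term of index $j$, apply (7) with $(\tau_j,\tau_{j-1})$ and $\varepsilon=\varepsilon_02^{(j-m)/2}$. By (10) and $R^a_{j-1}\le2R^a_j$,

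$$E|\langle v,\bar\tau_j-\bar\tau_{j-1}\rangle|\lesssim2^{(j-m)/2}R_j^a+\frac{2^jR_j^a}{n\,2^{(j-m)/2}}\lesssim2^{(j-m)/2}R^a_j .$$

For the last term, the Cauchy–Schwarz and Jensen inequalities give

$$E|\langle v,a-\bar\tau_J\rangle|\lesssim(E\|v\|_n^2\,R^a_J)^{1/2}\lesssim(R_m^bR_J^a)^{1/2}.$$

Summing these bounds proves (8). ∎

**Finitely many calls.** Round all vectors to the grid $G=\{Bi/n:|i|\le n\}^n$. This does not increase divergences. It changes squared distances by at most a factor $2$ plus $O(n^{-2})$, and $n^{-2}\lesssim R_j$ for $j\le2m$.

Replace each rounded law $\pi_j^a$ or $\pi_j^b$, say $\lambda$, by $\hat\lambda(x)=(1+N_x)/(2|G|)$, where $N_x$ counts the occurrences of $x$ in $|G|$ independent draws from $\lambda$. The binomial bound $E\{1/(1+N_x)\}\le1/(|G|\lambda(x))$ and Jensen's inequality give, for any fixed $\tau$,

$$E\,\mathrm{KL}(\tau\|\hat\lambda)\le\mathrm{KL}(\tau\|\lambda)+\log2 .$$

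Include these draws in $\mathcal F_0$. Then (10) and everything that follows remain valid, and only $\exp\{O(n\log n)\}$ calls are made.

### A.4 Proofs of Theorems 1 and 2

For each unit,

$$(X-Z\hat b)(Y-\hat a)-(X-Zb)(Y-a)=(X-Zb)u+Z(Y-a)v+Zuv.\tag{13}$$

For unit $t$, the right-hand side has conditional mean $g(W_t)u_tv_t$ given $\mathcal F_{t-1}$, and its absolute value is $\lesssim|u_t|+|v_t|$. Its average over $t$ is therefore $\langle u,v\rangle+M_n$, where $M_n$ is an average of martingale differences. By Proposition 1,

$$nEM_n^2\lesssim E\|u\|_n^2+E\|v\|_n^2\to0.$$

In view of (3),

$$\frac{P_nX^2}{\sigma^2}\,(\psi_n-\psi_0)=P_nD^\star+\frac{\langle u,v\rangle}{\sigma^2}+o_P(n^{-1/2}).\tag{14}$$

*Proof of Theorem 1.* Suppose that the first series in (9) converges. The other case is symmetric. Exchanging the order of summation gives

$$\sum_j2^{j/2}R_j^a\lesssim1+\sum_i2^{i/2}r_i^a<\infty.$$

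Take $J=2m$ in (8). As $R^b_m$ is bounded and $n\le2^m$,

$$\sqrt n\,E|\langle u,v\rangle|\lesssim\sum_{j\ge m}2^{j/2}R_j^a+(2^mR^a_{2m})^{1/2}\longrightarrow0 .$$

Since $P_nX^2\to\sigma^2$, (14) gives the expansion.

By (13) and boundedness, the numerator of $s_n^2$ differs from $\sigma^4P_n(D^\star)^2$ by $O_P(\|u\|_n+\|v\|_n+|\psi_n-\psi_0|)=o_P(1)$. The law of large numbers concludes. ∎

*Proof of Theorem 2.* By symmetry, let $a$ be the faster side. Then $R_j^a=O(2^{-2\rho j})$ and $R^b_j=O(2^{-2\rho'j})$. Put

$$\vartheta=\frac{1-2\rho'}{1-2\rho}\in[1,2],\qquad J=\lfloor\vartheta m\rfloor,$$

so that $\kappa=\rho'+\rho\vartheta$. Since $\rho<1/4$, the sum in (8) is $O(2^{-m/2+J(1/2-2\rho)})$. The last term of (8) is $O(2^{-\rho J-\rho'm})$. Both are $O(n^{-\kappa})$, because $\vartheta(1/2-\rho)=1/2-\rho'$. Finally $\kappa<1/2$, so (14) concludes. ∎

### A.5 Proof of Theorem 3

**A family of laws.** Under $P^\circ$, let $W$ be uniform and independent of $(X,Y)$. With probability $1/2$, $X=0$ and $Y$ is a fair sign. Otherwise, $X$ is uniform on $[-1,1]$ and $Y=0$.

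For $|a|,|\mu|\le1/12$, the density $1+a(W)Y+6\mu(W)X$ with respect to $P^\circ$ is at least $1/2$. It defines $P\in\mathcal M$ with features $a$, $\mu$ and $g=1/2$, and with

$$\sigma^2=1/6,\qquad\Psi(P)=-6E\{a(W)\mu(W)\}.$$

Since $|\Psi(P)|\le1/24$, (3) gives $\mathrm{Var}_PD^\star\le36(1/384+1/72)<1$.

We let $L^g$ return the constant $1/2$ and take $a$ as the faster feature. All the bounds below remain true when $a$ and $\mu$ are exchanged.

For $l\ge l_0$, put $n_l=2^l$ and $\beta_l=n_l^{-\rho'}$. Put $\alpha_l=n_l^{\rho'-\kappa}$ in (i), and $\alpha_l=n_l^{-\rho}$ in (ii) and (iii). Then $\alpha_l\le\beta_l$. Choose $l_0$ so that $\sum_{l\ge l_0}\beta_l\le1/24$.

A Walsh function is a non-empty finite product of binary digits of $w$, coded as $\pm1$. Let $\mathcal C_l$ be a set of $2^{\lceil21n_l\beta_l^2\rceil}$ Walsh functions. These sets, and the sets $\mathcal C'_l$ introduced below, use pairwise disjoint blocks of digits. Draw $\chi_l\in\mathcal C_l$ and $\eta_l\in\{-1,1\}$ independently and uniformly, and let

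$$a=\sum_l\alpha_l\chi_l,\qquad\mu=\sum_l\eta_l\beta_l\chi_l,\qquad\text{so that}\quad\Psi(P)=-6\sum_l\eta_l\alpha_l\beta_l.\tag{15}$$

**The sign $\eta_l$ cannot be recovered from $n_l$ observations.** Fix $\eta_l$ and the variables of all other levels. Let $P^-$ be the law obtained by deleting the terms containing $\chi_l$. It does not depend on $\eta_l$.

We have $dP/dP^-=1+\chi_l(W)U$. Here $U$ does not depend on the choice of $\chi_l$, and under $P^-$ it is independent of the block of $\mathcal C_l$. Moreover,

$$E_{P^-}U^2\le2E_{P^\circ}(\alpha_lY+6\eta_l\beta_lX)^2\le13\beta_l^2 .$$

The likelihood ratios for two distinct values of $\chi_l$ thus have product moment $1$. Hence the chi-square divergence of the average of $P^{\otimes n_l}$ over $\chi_l$ from $(P^-)^{\otimes n_l}$ is at most

$$\exp(14n_l\beta_l^2)/|\mathcal C_l|\longrightarrow0,\tag{16}$$

since $21\log2>14$.

The two values of $\eta_l$ give values of $\Psi$ that are $12\alpha_l\beta_l$ apart. For any estimator, the prior average of $P(|T_{n_l}-\Psi(P)|\ge6\alpha_l\beta_l)$ is therefore at least $1/2-o(1)$. By the reverse Fatou lemma, some fixed realization $P_0$ satisfies

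$$\limsup_lP_0\big(|T_{n_l}-\Psi(P_0)|\ge6\alpha_l\beta_l\big)\ge1/2.\tag{17}$$

**Part (i).** Here $\alpha_l\beta_l=n_l^{-\kappa}$, so only the learners remain to be exhibited. Let $L^a$ be the learner (c) over all possible truncations of the series for $a$. Give total weight $2^{-(l-l_0+1)}$, spread uniformly, to the truncations at level $l$. Define $L^\mu$ likewise.

Under every design and for every realization, their mean squared errors are respectively

$$O\big(\min_l\{\alpha_l^2+n_l^{1-2\rho'}/N\}\big)\qquad\text{and}\qquad O\big(\min_l\{\beta_l^2+n_l^{1-2\rho'}/N\}\big).$$

Take $n_l^{1-2\rho'}\asymp N^{1-2\rho}$ in the first and $n_l\asymp N$ in the second. This gives $O(N^{-2\rho})$ and $O(N^{-2\rho'})$. We keep this $L^\mu$ in (ii) and (iii).

**A decoding bound.** Consider $2^{\lceil21n_l\gamma^2\rceil}$ statistics bounded by $2$, where $n_l\gamma^2\ge1$. Suppose that one has mean $\gamma>0$ and the others have mean $0$. Let there be $N\ge2^{11}n_l$ observations. By Hoeffding's inequality, the largest empirical mean fails to identify the exceptional statistic with probability at most

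$$2^{22n_l\gamma^2}e^{-N\gamma^2/32}\le e^{-N\gamma^2/64}.$$

In (ii) and (iii), $L^a$ decodes in this way every level with $2^{11}n_l\le N$, using some $\gamma\ge\alpha_l$, and omits the other levels. Distinct levels are orthogonal, so its mean squared error is at most

$$\sum_{2^{11}n_l\le N}4\alpha_l^2e^{-N\alpha_l^2/64}+\sum_{2^{11}n_l>N}2\alpha_l^2=O\Big(\frac{\log N}N+N^{-2\rho}\Big)=O(N^{-2\rho}).\tag{18}$$

**Part (ii).** Let $\mathcal C_l'$ contain $2^{\lceil21n_l\alpha_l^2\rceil}$ Walsh functions. Draw $\chi'_l\in\mathcal C'_l$ and a map $H_l:\mathcal C'_l\to\mathcal C_l$ independently and uniformly. Set $\chi_l=H_l(\chi'_l)$ and replace $a$ by $\sum_l\alpha_l(\chi_l+\chi'_l)$. This leaves $\Psi$ unchanged.

At each decoded level, $L^a$ finds the $\chi'\in\mathcal C'_l$ maximizing $\sum_iy_i\chi'(w_i)$ and adds $\alpha_l\{\chi'+H_l(\chi')\}$ to its output. Then (18) holds under the uniform design, with $\gamma=\alpha_l$. Each call evaluates $H_l$ at one point at most.

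Fix the other levels. We may generate $H_l$ by drawing $H'$, $\chi'_l$ and $\chi_l$ independently and uniformly, then overwriting $H'(\chi_l')$ with $\chi_l$. Run the procedure on $n_l$ observations with $H'$ in place of $H_l$, and let $\mathcal Q$ be the set of points at which $H'$ is evaluated. The two runs coincide unless $\chi'_l\in\mathcal Q$.

The map $H'$ is independent of the data and of $(\chi_l,\chi_l',\eta_l)$. By (16), applied conditionally on $(\chi'_l,\eta_l)$, we may replace the law of the data by $(P^-)^{\otimes n_l}$ at a cost $o(1)$. After this replacement, the modified run errs by at least $6\alpha_l\beta_l$ with probability at least $1/2$.

It remains to bound the probability that $\chi_l'\in\mathcal Q$. If the term $\alpha_l\chi_l'$ is also deleted from the law of the data, then $\mathcal Q$ is independent of $\chi'_l$, and this probability is at most $\exp(n_l\alpha_l^2)/|\mathcal C_l'|$. Restoring the term introduces a likelihood ratio with second moment at most $\exp(12n_l\alpha_l^2)$. By the Cauchy–Schwarz inequality, the probability under $(P^-)^{\otimes n_l}$ is at most

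$$\{\exp(13n_l\alpha_l^2)/|\mathcal C'_l|\}^{1/2}\longrightarrow0 .$$

So the true run errs with prior probability at least $1/2-o(1)$. The reverse Fatou lemma, applied jointly to the maps $H_l$ and to $P$, gives fixed learners and a fixed $P_0$ satisfying (17).

**Part (iii).** Let $\chi\mapsto\chi'$ be a fixed bijection from $\mathcal C_l$ onto a set $\mathcal C_l'$ of Walsh functions on a new block. Keep (15), and give $W$ the density $\prod_l(1+\beta_l\chi'_l)$. The digits used by $a$ and $\mu$ remain uniform, so $\Psi$ is unchanged.

At each decoded level, $L^a$ finds the $\chi\in\mathcal C_l$ maximizing $\sum_i\chi'(w_i)$ and adds $\alpha_l\chi$ to its output. Then (18) holds under the true law of $W$, with $\gamma=\beta_l$.

In the definition of $P^-$, delete also the factor $1+\beta_l\chi'_l$. The likelihood ratio becomes $(1+\beta_l\chi'_l)(1+\chi_lU)$. Its product moments for distinct values of $\chi_l$ still equal $1$, and its second moment is at most

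$$(1+\beta_l^2)(1+13\beta_l^2)\le e^{14\beta_l^2}.$$

Hence (16) and (17) hold. ∎
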